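\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\len}{\mathrm{len}_\gamma}
\newcommand{\reach}{\mathrm{reach}_\gamma}
\newcommand{\sg}{\sigma_\gamma}
\newcommand{\bsg}{\bar\sigma_\gamma}
\newcommand{\sz}{\sigma_\zeta}
\newcommand{\Rf}{\mathcal{R}_f}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hf}{[f]_{\mathcal{C}^s}}
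\newcommand{\Lf}{|f|_{L^\infty}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hF}{\widehat F}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\hv}{\widehat v}
\newcommand{\hu}{\widehat u}
\newcommand{\hh}{\widehat h}
\newcommand{\htt}{\widehat t}
\newcommand{\hE}{\widehat{\mathrm E}}
\newcommand{\bE}{\overline{\mathrm E}}
\newcommand{\hdist}{\widehat{\mathrm{dist}}}

\title{A Short Proof of the Thin-Slice Risk Bound\\ for the Nonlinear Single-Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Nonlinear Single-Variable Model, a response depends on a predictor in $\R^d$ only through the position of its closest point on an unknown curve. Wu and Maggioni proved that an estimator built from response slices and local principal components has mean squared error of order $n^{-2s/(2s+1)}\log n$ for an $s$-H\"older link, plus terms for curvature and low density, with constants polynomial in $d$.

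We give a shorter, self-contained proof for the same estimator, tuning and hypotheses. Each slice is compared with one deterministic point of the curve. Its count, mean and covariance are read from one moment matrix, to which Bernstein's inequality is applied once. The proof needs no conditional slice laws, population eigenvectors, truncation of the noise or chord--arc estimates. It also removes the factor $\log n$ and lowers the power of $d$.
\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$ with
\[ Y=F(X)+\zeta, \]
where the noise $\zeta$ is centered and independent of $X$. An estimator $\hF$ of $F$ is judged by its risk $\E|\hF(X)-F(X)|^2$ at a fresh predictor $X$. If $F$ is only known to be $s$-H\"older, the best possible rate is $n^{-2s/(2s+d)}$ \citep{Stone82,GKKW02}, which is very slow for large $d$.

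\citet{WM} showed that the exponent for $d=1$ is recovered, up to explicit approximation terms, when $F$ factors through the closest-point projection onto a curve and suitable conditions hold. This paper simplifies the proof of their main theorem, titled \emph{Thin slices with observational noise}. We follow the arXiv version of their paper, with sample splitting and piecewise constant fits.

\subsection{The model and our contributions}
This paper makes two contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove the theorem in full, including its dependence on the model parameters and its running time (Theorem~\ref{thm:main}). Beyond elementary probability and linear algebra, we quote only Bernstein's inequality for random vectors and the bound on curvature by the inverse reach. Table~\ref{tab:compare} compares the two proofs.
\item With no additional argument, the estimation term loses its logarithmic factor, and the factor $d^{2s}(\log ed)^2$ in its coefficient becomes $d^s$.
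\end{enumerate}

Let $\gamma:[0,\len]\to\R^d$ be an injective $C^2$ curve with unit speed. Let $\Pi_\gamma x$ be the minimizer of $r\mapsto\norm{x-\gamma(r)}$ when it is unique. The reach, $\reach\in(0,\infty]$, is the largest number such that uniqueness holds for every $x$ at smaller distance from the curve. Put $\kappa=1/\reach$. For points $p,p'$ of the curve, the distance from $p'$ to the tangent line at $p$ is at most $\kappa\norm{p'-p}^2/2$ \citep[Theorem~4.18]{Federer}. Letting $p'\to p$ gives
\begin{equation}\label{eq:curv}
\norm{\gamma''}_\infty\le\kappa .
\end{equation}

\begin{definition}[Nonlinear Single-Variable Model]
The regression function is $F=f\circ\Pi_\gamma$ for a link $f:[0,\len]\to\R$, and almost surely
\[ X=\gamma(t)+W,\qquad t=\Pi_\gamma X,\qquad W\perp\gamma'(t). \]
The curve, the link and the law of $X$ are unknown.
\end{definition}

Throughout, $\Hf=\sup_{r\ne r'}|f(r)-f(r')|/|r-r'|^s$ is finite for some $s\in(0,1]$. We write $\Lf=\sup|f|$ and $\Rf$ for the range of $f$, which is a compact interval.

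\begin{theorem}[Informal]
Let the link be coarsely monotone with $s\in[\frac12,1]$, and let the predictor vary enough in the directions normal to the curve. For $n$ large enough, the estimator of Wu and Maggioni has risk at most a multiple of $C_1n^{-2s/(2s+1)}+C_2$. Here $C_1$ is polynomial in $d$, and $C_2$ accounts for curvature and for regions where $t$ has low density. For a fixed noisy model, the estimator is computed in $O(d^2n\log n)$ operations.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{@{}p{0.15\textwidth}p{0.47\textwidth}p{0.3\textwidth}@{}}
\toprule
Task & \citet{WM} & This paper\\
\midrule
Localization & Tails and moments of the conditional law of a slice, given a lower bound on its mass & A deterministic anchor point\\[3pt]
Sampling error & Chernoff bounds, scalar and matrix Hoeffding bounds, noise truncation; four error parameters & One Bernstein bound; one error parameter\\[3pt]
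Tangent & Population eigengap and eigenvector, followed by a second perturbation bound & The eigenvalue equation of the sample covariance\\[3pt]
Assignment & Three two-sided estimates, near and far cases, a chord--arc theorem, a bound on the index error & One comparison and a convexity lemma\\[3pt]
Bias & Inversion of the projected curve on intervals shown to have bounded overlap & An affine coordinate and a sum over all slices\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\noindent\textbf{Single-index models and inverse regression.} When $\gamma$ is a segment we have the single-index model, whose minimax rate is one-dimensional \citep{GL07}. Estimating the index from moments of response slices goes back to \citet{Li91}; see also \citet{Cook00}. \citet{LMV22} use the smallest principal component of each slice and show that thinner slices give more accurate directions.

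\smallskip\noindent\textbf{Projections onto curves.} \citet{KKN21} treat a curved index by linear regression within slices and nearest-neighbor prediction. The estimator and theorem studied here are those of \citet{WM}. \citet{SK26} obtain limit theorems and pointwise rates under weaker design assumptions, for a different estimator based on local weighted least squares. A manifold-index model is the subject of \citet{WM2}; we use nothing from that paper and have not compared our argument with its proofs.

\smallskip\noindent\textbf{Sources of the proof.} The closest argument is the original one, and we keep several of its ideas, proving each again. These are the bound on slice probabilities at a fixed noise value, the pigeonhole argument for a well-populated slice, the splitting of the covariance into curve and normal parts, and the observation that only its tangential column needs fine control. Our eigenvector estimate is the one-vector form of the argument of \citet{DK70}. The variance of a cell average is computed as in \citet[Chapter~4]{GKKW02}. Lemma~\ref{lem:convex} uses the known fact that a ball of radius less than the reach meets the curve in an arc; see \citet{BLW19} for a much more general statement. We include the classical proof by projecting a segment. What we add is the use of anchors and of a single rescaled moment matrix, together with the shorter assignment and bias arguments.

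\section{The estimator and its guarantees}\label{sec:estimator}
Let $d\ge3$. Fix scales $R_0,C_X,C_Y>0$, and divide $R=[-C_YR_0,C_YR_0]$ into $l$ consecutive intervals $R_1,\dots,R_l$ of length $\Delta=2C_YR_0/l$.

\paragraph{Model assumptions.} Below, $|T|$ is the Lebesgue measure of a set $T\subseteq\R$.
\begin{itemize}[leftmargin=3em]
\item[$(X)$] $\norm X\le B:=C_X\sqrt d\,R_0$ almost surely.
\item[$(\zeta)$] $\E e^{a\zeta}\le e^{a^2\sz^2/2}$ for all $a\in\R$.
\item[$(\gamma)$] For some $c\in(0,1)$, almost surely $\kappa\norm W\le c$, $\E[W\mid t]=0$ and
\[ \E[WW^\top\mid t]=\sg(t)^2\bigl(I-\gamma'(t)\gamma'(t)^\top\bigr),\qquad 0<\sg\le\sg(t)\le\bsg . \]
\item[$(\omega)$] There are $\omega_f\ge0$ and $C_f>C_f'>0$ such that, for all intervals $T$ with $|T\cap\Rf|\ge\omega_f$,
\begin{equation}\tag{CM}\label{eq:CM}
C_f'|T\cap\Rf|\le|f^{-1}(T)|\le\diam f^{-1}(T)\le C_f|T\cap\Rf| .
\end{equation}
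Also $\Rf+[-2\sz,2\sz]\subseteq R$, $|R|\le C_R|\Rf|$ and $\max(\sz,\omega_f)\le\Delta\le|\Rf|/3$. We put $w=C_f\Delta$.
\item[$(\rho)$] The coordinate $t$ has a density $\rho_t\le C_\rho$. For a chosen $c_\rho\in(0,1/\len]$, let $\Omega_0$ consist of the points $x$ such that $\rho_t\ge c_\rho$ on $[\Pi_\gamma x-2w,\Pi_\gamma x+2w]\cap[0,\len]$.
\end{itemize}
All of these are among the hypotheses of \citet{WM}. We do not use their further assumptions that $X$ has a $C^2$ density and that $R_0$ and $C_YR_0$ are sub-Gaussian scales of $X$ and $Y$. Their lower conditional variance condition, that $\sg$ exceed a large multiple of $C_f\max(\sz,\omega_f)$, need not be listed, since it follows from $(\omega)$ and \eqref{eq:H} below.

We call $C_\rho/c_\rho$, $C_f/C_f'$, $c$, $C_X$, $\bsg/\sg$ and $C_R$ the \emph{structural constants}. The letter $C$ and the constants implied by $\lesssim$ and $\asymp$ depend only on them. In risk bounds they may also depend on the tuning constants $C_r$ and $C_j$ introduced below. This agrees with the convention of \citet{WM}, in which $C_R$ and the tuning constants are themselves functions of the first five.

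\subsection{Slicing, assignment and local regression}
We recall the estimator, called Significant Vector Regression. Let $n$ be a multiple of four.

\smallskip\noindent\textbf{Step 1: slices.} Slice $h$ consists of the $X_i$ with $i\le n/4$ and $Y_i\in R_h$, and $n_h$ is their number. The retained slices are
\[ \cH=\{h:n_h\ge n_{loc}\},\qquad n_{loc}=\lceil c_\rho C_f'\Delta n/400\rceil . \]
If $\cH=\emptyset$, then $\hF=0$. For $h\in\cH$, let $\hmu_h$ and $\hSig_h$ be the mean and covariance of the slice, with denominator $n_h$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\hSig_h$, and $\lambda_{\rm mid}$ the geometric mean of $\lambda_2,\dots,\lambda_{d-1}$. The slice is declared \emph{thin} if $\lambda_{\rm mid}^2>\lambda_1\lambda_d$. Its significant vector $\hv_h$ is a unit eigenvector for $\lambda_d$ if it is thin, and for $\lambda_1$ otherwise.

\smallskip\noindent\textbf{Step 2: assignment.} For a thin slice put
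\[ \hdist(x,h)=\ip{x-\hmu_h}{\hv_h}^2+C_q(\kappa w)^2\norm{x-\hmu_h}^2 . \]
For any other slice put $\hdist(x,h)=\norm{x-\hmu_h}^2+(\lambda_d/\lambda_1)\ip{x-\hmu_h}{\hv_h}^2$, with $0/0=0$. Let $\hh(x)$ be the first minimizer of $\hdist(x,\cdot)$ on $\cH$.

\smallskip\noindent\textbf{Step 3: regression.} For $h\in\cH$, divide the interval with center $\ip{\hv_h}{\hmu_h}$ and half-width $C_rw$ into $j$ equal bins $I_{h,k}$. Define the cells
\[ \cD_{h,k}=\{x:\ |\hh(x)-h|\le1,\ \ip{\hv_h}{x}\in I_{h,k}\}. \]
A bin is occupied if its cell contains some $X_i$ with $i>n/2$, and its value is then the average of the corresponding $Y_i$. To evaluate $\hF(x)$, take $h=\hh(x)$, clip $\ip{\hv_h}{x}$ to the interval of slice $h$, and read the value of the bin containing it. If that bin is unoccupied, use the nearest occupied one, or zero if there is none. Finally truncate to $[-M,M]$, where $\Lf\le M\le2\Lf$.

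\paragraph{Tuning.} The constants $C_q$ and $C_r$ are any numbers above a threshold that depends only on the structural constants. The constants $C_l,C_j>0$ below are arbitrary.

\subsection{Risk bounds}
Define
\begin{gather*}
C_{\gamma,f}=\Bigl(\frac{C_f}{C_f'}\Bigr)^4d^4\Bigl(\frac{R_0}{\sg}\Bigr)^8,\qquad l_{\max}=\frac{C_lC_YR_0}{\max(\sz,\omega_f)},\\
M^*=\bigl(\sz^{-1}(C_fC_YR_0)^s\Hf\bigr)^{2/(2s+1)} .
\end{gather*}

\begin{theorem}[Thin slices with noise; \citealp{WM}]\label{thm:main}
Let $\sz>0$ and $s\in[\frac12,1]$, and let $K$ be large enough in terms of $C_q$ and the structural constants. Take, with $l^*$ rounded to an integer,
\[ l^*=\min\Bigl\{\frac{n}{KC_{\gamma,f}\log^2n},\ l_{\max},\ M^*n^{\frac1{2s+1}}\Bigr\},\qquad j^*=\Bigl\lceil C_j\frac{M^*n^{\frac1{2s+1}}}{l^*}\Bigr\rceil . \]
Suppose that the model assumptions hold at $l=l^*$ and that $l^*\ge KC_f\len/(C_f'\sg)$. Then the estimator with resolutions $(l^*,j^*)$ satisfies
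\begin{equation}\label{eq:main}
\E|\hF(X)-F(X)|^2\lesssim C_1n^{-\frac{2s}{2s+1}}\log n+C_2,
\end{equation}
where
\begin{align*}
C_1&=\Bigl(1+\frac{\Lf^2}{\sz^2}\Bigr)\Bigl(\frac{C_f}{C_f'}\len\sz^2\Bigr)^{\frac{2s}{2s+1}}\Hf^{\frac2{2s+1}}+(\log ed)^2\Hf^2\Bigl(\frac{C_XR_0C_fC_YR_0\,d}{\sg}\Bigr)^{2s},\\
C_2&=\Hf^2\Bigl(\frac{\bsg C_f}{\reach}\,\frac{C_YR_0}{l^*}\Bigr)^{2s}+\Lf^2\,\Prob(X\notin\Omega_0).
\end{align*}
With $H=|\cH|$, construction costs $O(d^2n+n\log n+(dn+j^*)H)$ operations, which is $O(d^2n\log n)$ for a fixed model. One evaluation costs $O(1+dH)$.
\end{theorem}

We deduce this from a bound that holds at general resolutions.

\begin{theorem}[General resolutions]\label{thm:general}
There is $\eta\in(0,\frac12]$, depending only on $C_q$ and the structural constants, with the following property. If the model assumptions hold and
\begin{equation}\label{eq:H}
w\le\eta\sg,\qquad \frac{l\log n}{n}\le\eta^3\Bigl(\frac{\sg}{B}\Bigr)^4,
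\end{equation}
then for every $j\ge1$,
\begin{equation}\label{eq:general}
\begin{aligned}
\E|\hF(X)-F(X)|^2\lesssim{}&\Hf^2\Bigl[\Bigl(\frac wj\Bigr)^{2s}+(\bsg\kappa w)^{2s}+\Bigl(\frac{Bw}{\sg}\Bigr)^{2s}\Bigl(\frac ln\Bigr)^{s}\Bigr]\\
&+(\sz^2+\Lf^2)\frac{lj}{n}+\Lf^2\,\Prob(X\notin\Omega_0).
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}\label{rem:better}
The deduction in Appendix~\ref{app:main} gives \eqref{eq:main} without the factors $\log n$ and $(\log ed)^2$, and with $\sqrt d$ in place of $d$ in $C_1$. Also, \eqref{eq:H} asks for order $d^2(R_0/\sg)^4\log n$ observations per slice, whereas the choice of $l^*$ provides at least order $d^4(R_0/\sg)^8\log^2n$.
\end{remark}

\section{Analysis of the Estimator}\label{sec:analysis}
This section states the steps of the proof of Theorem~\ref{thm:general}, which are proved in Appendix~\ref{app:proofs}. We start with the relations between the scales.

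Since $\gamma(t)=\E[X\mid t]$, we have $\norm{\gamma(t)}\le B$ almost surely and $(d-1)\sg^2\le\E\norm W^2\le\min(B,\reach)^2$. Hence
\begin{equation}\label{eq:scales}
\norm W\le2B,\qquad \sqrt{d-1}\,\sg\le B,\qquad\kappa\sg\le1 .
\end{equation}
Taking $T=\Rf$ in \eqref{eq:CM} gives $\len\asymp C_f|\Rf|\asymp C_f|R|$. Also $1/C_\rho\le\len\le1/c_\rho$. Therefore
\begin{equation}\label{eq:mass}
lw=2C_fC_YR_0\asymp\len,\qquad C_\rho w\asymp c_\rho C_f'\Delta\asymp1/l .
\end{equation}

From here until the proof of Theorem~\ref{thm:main} we assume \eqref{eq:H} with $\eta$ small. The implied constants never depend on $\eta$ or $C_q$. As $n/l\ge\eta^{-3}$, the number rounded up in the definition of $n_{loc}$ is at least one, so
\begin{equation}\label{eq:nloc}
n/l\asymp n_{loc}\le c_\rho C_f'\Delta n/200 .
\end{equation}
A \emph{query} is a point $x$ such that $\norm x\le B$ and $W_x:=x-\gamma(\Pi_\gamma x)$ satisfies $W_x\perp\gamma'(\Pi_\gamma x)$ and $\kappa\norm{W_x}\le c$. Almost surely $X$ is a query.

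\subsection{Anchors and localization}
Let $y_h$ be the midpoint of $R_h$. The \emph{anchor} $t_h$ is any minimizer of $|f(r)-y_h|$ over $r\in[0,\len]$. It is defined for every $h$, whatever the probability of the slice. Put
\[ u_h=\gamma'(t_h),\qquad \chi=1+|\zeta|/\Delta . \]

\begin{lemma}[anchors]\label{lem:anchor}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $|t_{h+1}-t_h|\le w$, and $|t-t_h|\le w\chi$ on the event $\{Y\in R_h\}$.
\item $\E[\chi^{2k}\one\{Y\in R_h\}]\le C^kk!/l$ for all integers $k\ge1$.
\item For every $x\in\Omega_0$ there is $h_0$ with $|\Pi_\gamma x-t_{h_0}|\le4w$ and $\E n_{h_0}\ge5n_{loc}$.
\end{enumerate}
\end{lemma}

The next lemma says that, within the reach, displacement along a tangent measures arclength. It is the only place where the global shape of the curve enters.

\begin{lemma}[convexity]\label{lem:convex}
For every query $x$ and every $r\in[0,\len]$,
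\[ \bigl(1-\kappa\norm{x-\gamma(r)}\bigr)\,|\Pi_\gamma x-r|\ \le\ |\ip{x-\gamma(r)}{\gamma'(r)}|\ \le\ 2\,|\Pi_\gamma x-r| . \]
\end{lemma}

\subsection{One moment matrix for each slice}
We center the predictor at the anchor, record its tangential part a second time on the finer scale $w$, and add a constant coordinate:
\[ Z_h=\one\{Y\in R_h\}\Bigl(1,\ \frac{\ip{X-\gamma(t_h)}{u_h}}{w},\ \frac{X-\gamma(t_h)}{B}\Bigr)\in\R^{d+2}. \]
Let $Z_{h,i}$ be the same vector computed from $(X_i,Y_i)$. All the sampling error of Step~1 is measured by the Frobenius norms
\[ \varepsilon_h=\frac1{n_{loc}}\Bigl\|\sum_{i\le n/4}\bigl(Z_{h,i}Z_{h,i}^\top-\E Z_hZ_h^\top\bigr)\Bigr\|_F,\qquad 1\le h\le l . \]
Let $\cS$ be the event that $\varepsilon_h\le\eta\sg^2/B^2$ for all $h$.

\begin{lemma}[concentration]\label{lem:conc}
We have $\E\varepsilon_h^2\lesssim l/n$ for all $h$, and $\Prob(\cS^c)\le2l/n$.
\end{lemma}

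For $h\in\cH$ let $\hu_h=\pm\hv_h$, with the sign chosen so that $\ip{\hu_h}{u_h}\ge0$.

\begin{proposition}[slice geometry]\label{prop:pca}
On $\cS$, every $h\in\cH$ is declared thin and satisfies
\begin{gather*}
\norm{\hmu_h-\gamma(t_h)}\lesssim\eta\sg,\qquad|\ip{\hmu_h-\gamma(t_h)}{u_h}|\lesssim w,\\
\norm{\hu_h-u_h}\lesssim\beta_h:=\kappa w+wB\varepsilon_h/\sg^2 .
\end{gather*}
\end{proposition}

\subsection{From the slices to the risk}
A well-populated slice near a query keeps both terms of the minimal distance small. The Euclidean term then places the selected anchor within the reach of the query, and Lemma~\ref{lem:convex} converts the tangential term into arclength.

\begin{lemma}[assignment]\label{lem:assign}
On $\cS$, let $x\in\Omega_0$ be a query. Then $\cH\ne\emptyset$, and $h=\hh(x)$ satisfies
\[ |\ip{x-\hmu_h}{\hv_h}|\le C_rw,\qquad|\Pi_\gamma x-t_h|\lesssim w . \]
\end{lemma}

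What remains is a partitioning estimate in an affine coordinate that approximates arclength.

\begin{proposition}[regression]\label{prop:reg}
On $\cS$, the risk conditional on the first quarter of the sample is at most a constant times
\[ \Hf^2\Bigl[\Bigl(\frac wj\Bigr)^{2s}+\frac1l\sum_{h=1}^l(\bsg\beta_h)^{2s}\Bigr]+(\sz^2+M^2)\frac{lj}n+M^2\,\Prob(X\notin\Omega_0). \]
\end{proposition}

\section{Conclusion}
The thin-slice theorem follows from one concentration bound and a deterministic comparison of each retained slice with its anchor. The same error variable $\varepsilon_h$ serves two purposes. Its tail ensures that queries are assigned correctly, and its second moment bounds the cost of estimating the tangent. Using the second moment for the latter is what removes the logarithm from the rate.

\citet{WM} also prove companion results for noiseless responses and for wide slices, which we have not revisited. The curvature term in $C_2$ is unchanged by our argument.

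\appendix
\section{Proofs of the risk bounds}\label{app:proofs}

\subsection{Anchors and the geometry of the curve}
\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Any two values $f(r),f(r')$ lie in a subinterval of $\Rf$ of length $\max(\Delta,|f(r)-f(r')|)\ge\omega_f$. By \eqref{eq:CM},
\begin{equation}\label{eq:inv}
|r-r'|\le C_f\max\bigl(\Delta,|f(r)-f(r')|\bigr).
\end{equation}

(a) The value $f(t_h)$ is the projection of $y_h$ onto the interval $\Rf$, and this projection is $1$-Lipschitz. So \eqref{eq:inv} gives $|t_{h+1}-t_h|\le w$ and
\begin{equation}\label{eq:anchor}
|r-t_h|\le C_f\max\bigl(\Delta,|f(r)-y_h|\bigr)\qquad\text{for all }r\in[0,\len].
\end{equation}
If $Y\in R_h$, then $|f(t)-y_h|\le\Delta/2+|\zeta|$, and hence $|t-t_h|\le w\chi$.

(b) For each $z$, the set $\{r:f(r)+z\in R_h\}$ has diameter at most $w$ by \eqref{eq:inv}. As $t$ is independent of $\zeta$, this gives $\Prob(Y\in R_h\mid\zeta)\le C_\rho w\lesssim1/l$. Moreover $\E\chi^{2k}\le C^kk!$, because $\zeta/\Delta$ is sub-Gaussian with variance proxy at most one.

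(c) Let $r=\Pi_\gamma x$, and take an interval $T\subseteq\Rf$ of length $\Delta$ containing $f(r)$. By \eqref{eq:CM}, the set $f^{-1}(T)$ lies within $w$ of $r$ and has measure at least $C_f'\Delta$. Thus $\Prob(f(t)\in T)\ge c_\rho C_f'\Delta$. By Chebyshev's inequality and independence, $Y$ falls in $T+[-2\sz,2\sz]\subseteq R$ with probability at least $\frac34c_\rho C_f'\Delta$. This interval has length at most $5\Delta$, so it meets at most seven of the $R_h$. One of these has $\Prob(Y\in R_{h_0})\ge c_\rho C_f'\Delta/10$, and then $\E n_{h_0}\ge5n_{loc}$ by \eqref{eq:nloc}. Finally $|f(r)-y_{h_0}|\le4\Delta$, so \eqref{eq:anchor} gives $|r-t_{h_0}|\le4w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Put $r_0=\Pi_\gamma x$. The upper bound follows from \eqref{eq:curv}, $\kappa\norm{W_x}\le1$ and
\[ \ip{x-\gamma(r)}{\gamma'(r)}=\ip{\gamma(r_0)-\gamma(r)}{\gamma'(r)}+\ip{W_x}{\gamma'(r)-\gamma'(r_0)} . \]

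For the lower bound we may assume $\delta:=\norm{x-\gamma(r)}<\reach$. Then $\Pi_\gamma$ is defined on the segment from $\gamma(r)$ to $x$. It is continuous there, by compactness and uniqueness of the minimizer. So every $r'$ between $r$ and $r_0$ equals $\Pi_\gamma y$ for some $y$ on this segment, and
\[ \norm{x-\gamma(r')}\le\norm{x-y}+\norm{y-\gamma(r')}\le\norm{x-y}+\norm{y-\gamma(r)}=\delta . \]
Consequently $\varphi=\frac12\norm{x-\gamma(\cdot)}^2$ satisfies $\varphi''=1-\ip{x-\gamma}{\gamma''}\ge1-\kappa\delta$ between $r$ and $r_0$. Since $\varphi'(r_0)=0$, we obtain $|\varphi'(r)|\ge(1-\kappa\delta)|r-r_0|$, which is the claim.
\end{proof}

\subsection{Concentration and significant vectors}
We use Bernstein's inequality in the following form \citep[Corollary~1]{PS86}; see also \citet[Theorem~3.3.4]{Yur95}. Let $U_i$ be finitely many independent centered random vectors in a Euclidean space, and let $\nu,\alpha>0$. If $\sum_i\E\norm{U_i}^k\le\frac12k!\,\nu\alpha^{k-2}$ for all integers $k\ge2$, then
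\begin{equation}\label{eq:bern}
\Prob\Bigl(\Bigl\|\sum_iU_i\Bigr\|>a\Bigr)\le2\exp\Bigl(-\frac{a^2}{2(\nu+\alpha a)}\Bigr)\qquad\text{for all }a>0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
On $\{Y\in R_h\}$, Lemmas~\ref{lem:anchor}(a) and~\ref{lem:convex} give $|\ip{X-\gamma(t_h)}{u_h}|\le2w\chi$. Also $\norm{X-\gamma(t_h)}\le2B+w\chi\le3B\chi$, by \eqref{eq:scales} and \eqref{eq:H}. Therefore
\[ \norm{Z_hZ_h^\top}_F=\norm{Z_h}^2\le14\chi^2\one\{Y\in R_h\}. \]
Centering multiplies a $k$th moment by at most $2^k$. So by Lemma~\ref{lem:anchor}(b), the summands $U_i$ in the definition of $\varepsilon_h$ satisfy $\sum_i\E\norm{U_i}_F^k\le C^kk!\,n/l$.

The case $k=2$, independence and \eqref{eq:nloc} give $\E\varepsilon_h^2\lesssim l/n$. For the tail, put $\epsilon=\eta\sg^2/B^2\le1$ and apply \eqref{eq:bern} with $\nu\lesssim n/l$, $\alpha\lesssim1$ and $a=\epsilon n_{loc}$. By \eqref{eq:H},
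\[ \Prob(\varepsilon_h>\epsilon)\le2\exp\Bigl(-\frac{\epsilon^2n}{Cl}\Bigr)\le2n^{-1/(C\eta)}\le\frac2n \]
for small $\eta$. A union bound over $h$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
Fix $h\in\cH$ and drop the index from $u,\hu,\hSig,\varepsilon$. Put
\[ P=I-uu^\top,\qquad G=\gamma(t)-\gamma(t_h),\qquad V=X-\gamma(t_h)=G+W,\qquad\xi=\ip Vu . \]
For a function $g$ of one observation, let $\hE g$ be its average over slice $h$, and let
\[ \bE g=\frac{n}{4n_h}\,\E\bigl[g\,\one\{Y\in R_h\}\bigr], \]
where the expectation is over a fresh observation. Since $n_h\ge n_{loc}$, we have $\norm{(\hE-\bE)Z_hZ_h^\top}_F\le\varepsilon$. Reading this block by block shows that
\begin{equation}\label{eq:blocks}
\hE-\bE\ \text{ applied to }\ 1,\ \xi,\ V,\ \xi V,\ VV^\top\ \text{ has norm at most }\ \varepsilon,\ w\varepsilon,\ B\varepsilon,\ wB\varepsilon,\ B^2\varepsilon,
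\end{equation}
respectively. Since $n/n_h\lesssim l$, Lemma~\ref{lem:anchor}(a,b) gives $\bE|t-t_h|^k\lesssim w^k$ for $k=1,2,3$. By unit speed and Taylor's formula,
\[ \norm G\le|t-t_h|,\qquad\norm{PG}\le\kappa|t-t_h|^2/2 . \]
We also use $w\le\eta\sg$, $\kappa w\le\eta$ and $B^2\varepsilon\le\eta\sg^2$ throughout.

\emph{Mean.} The response is a function of $(t,\zeta)$, and $\zeta$ is independent of $X$. So under $\bE$ we may first average $W$ given $t$, using $(\gamma)$. In particular $\bE V=\bE G$. By \eqref{eq:blocks}, the vector $m=\hE V=\hmu_h-\gamma(t_h)$ satisfies
\begin{equation}\label{eq:mean}
\norm m\lesssim w+B\varepsilon\lesssim\eta\sg,\qquad|\ip mu|\lesssim w,\qquad\norm{Pm}\lesssim\kappa w^2+B\varepsilon .
\end{equation}
This proves the first two bounds.

\emph{Covariance.} In the same way, $\bE VV^\top=bP+N+\bE GG^\top$, where
\[ b=\bE\,\sg(t)^2\ge(1-\varepsilon)\sg^2\ge\sg^2/2,\qquad N=\bE\bigl[\sg(t)^2\bigl(uu^\top-\gamma'(t)\gamma'(t)^\top\bigr)\bigr]. \]
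By \eqref{eq:curv}, the operator norm of $N$ is at most $2\bsg^2\kappa\,\bE|t-t_h|\lesssim\sg^2\kappa w$. Since $\hSig=\hE VV^\top-mm^\top$,
\begin{equation}\label{eq:cov}
\hSig-bP=N+\bE GG^\top+(\hE-\bE)VV^\top-mm^\top .
\end{equation}
Each term on the right has norm $\lesssim\eta\sg^2$, so $\norm{\hSig-bP}\le b/4$ for small $\eta$. By Weyl's inequality, $\lambda_1,\dots,\lambda_{d-1}\in[3b/4,5b/4]$ and $0\le\lambda_d\le b/4$. Thus $\lambda_{\rm mid}^2\ge9b^2/16>5b^2/16\ge\lambda_1\lambda_d$. The slice is declared thin, and $\hSig\hu=\lambda_d\hu$.

\emph{Direction.} Multiply \eqref{eq:cov} by $P$ on the left and by $u$ on the right. Bounding the four terms in order, with \eqref{eq:blocks} for the third and \eqref{eq:mean} for the fourth, gives
\[ \norm{P\hSig u}\lesssim\sg^2\kappa w+\kappa w^3+wB\varepsilon+w(\kappa w^2+B\varepsilon)\lesssim\sg^2\beta_h . \]
Write $\hu=\ip{\hu}{u}u+z$ with $z=P\hu$. Then
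\[ \tfrac b4\norm z^2\ge\lambda_d\norm z^2=\ip{z}{\hSig\hu}=\ip z{\hSig z}+\ip{\hu}{u}\ip z{P\hSig u}\ge\tfrac{3b}4\norm z^2-\norm z\,\norm{P\hSig u}. \]
Hence $\norm z\le2\norm{P\hSig u}/b\lesssim\beta_h$. Finally $\norm{\hu-u}\le\sqrt2\norm z$, because $\ip{\hu}{u}\ge0$.
\end{proof}

\subsection{Assignment of a query}
\begin{proof}[Proof of Lemma~\ref{lem:assign}]
For $h\in\cH$ put $a_h=\ip{x-\hmu_h}{\hu_h}$ and $e_h=\kappa\norm{x-\hmu_h}$. Every retained slice is thin, so $\hdist(x,h)=a_h^2+C_qw^2e_h^2$. On $\cS$ we have $\beta_h\le\kappa w+w/B$. Since $\kappa\sg\le1$ and $\norm{x-\hmu_h}\le2B$, Proposition~\ref{prop:pca} gives
\begin{align}
\bigl|e_h-\kappa\norm{x-\gamma(t_h)}\bigr|&\lesssim\eta,\label{eq:e}\\
|a_h-\ip{x-\gamma(t_h)}{u_h}|&\lesssim\norm{x-\hmu_h}\beta_h+w\lesssim(1+e_h)w .\label{eq:a}
\end{align}

Take $h_0$ from Lemma~\ref{lem:anchor}(c). The top left entry of the moment matrix shows that $|n_{h_0}-\E n_{h_0}|\le\varepsilon_{h_0}n_{loc}\le n_{loc}$, so $h_0\in\cH$. By \eqref{eq:e}, $e_{h_0}\le\kappa\norm{W_x}+C\eta\le c+C\eta\le1$. By \eqref{eq:a} and the upper bound in Lemma~\ref{lem:convex}, $|a_{h_0}|\lesssim w$.

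Now let $h=\hh(x)$. Comparing it with $h_0$ gives
\begin{equation}\label{eq:win}
a_h^2+C_qw^2e_h^2\le Cw^2+C_qw^2e_{h_0}^2 .
\end{equation}
No point of the curve is closer to $x$ than $\norm{W_x}$, so \eqref{eq:e} gives $e_h\ge\kappa\norm{W_x}-C\eta$. Thus $e_{h_0}^2-e_h^2\le2e_{h_0}(e_{h_0}-e_h)\le C\eta$. If $\eta\le1/C_q$, then \eqref{eq:win} yields $|a_h|\lesssim w$. This is the first claim, once $C_r$ exceeds the implied constant.

By \eqref{eq:win} we also have $e_h\le e_{h_0}+C/\sqrt{C_q}$. With \eqref{eq:e}, both $e_h$ and $\kappa\norm{x-\gamma(t_h)}$ are then at most $c+C\eta+C/\sqrt{C_q}$, which is at most $(1+c)/2$ for large $C_q$ and small $\eta$. The lower bound in Lemma~\ref{lem:convex} and \eqref{eq:a} now give
\[ \tfrac{1-c}2\,|\Pi_\gamma x-t_h|\le|a_h|+Cw\lesssim w.\qedhere \]
\end{proof}

\subsection{Risk of the local averages}
\begin{proof}[Proof of Proposition~\ref{prop:reg}]
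Condition on the first quarter, and suppose that $\cS$ holds. If $\cH=\emptyset$, then $\Prob(X\notin\Omega_0)=1$ by Lemma~\ref{lem:assign} and the bound is trivial. Otherwise the cells are fixed sets. There are at most $lj$ of them, and each point lies in at most three. We ignore cells of probability zero.

\emph{Variance.} For a cell $\cD$, put $p_\cD=\Prob(X\in\cD)$ and $v_\cD=\Var(F(X)\mid X\in\cD)\le M^2$. Let $N_\cD$ be the number of regression observations in $\cD$ and $\bar Y_\cD$ their mean response. Define $\ell_\cD(x)=(\bar Y_\cD-F(x))^2$ if $N_\cD\ge1$, and $\ell_\cD(x)=4M^2$ otherwise. By Lemma~\ref{lem:assign}, each query $x\in\Omega_0$ lies in a cell of the slice $\hh(x)$. Truncation cannot increase the error, so for every query
\[ |\hF(x)-F(x)|^2\le\sum_\cD\ell_\cD(x)\one\{x\in\cD\}+4M^2\one\{x\notin\Omega_0\}. \]
Given $X\in\cD$ and a positive value of $N_\cD$, the variables $\bar Y_\cD$ and $F(X)$ are independent and have the same mean. The conditional mean of $\ell_\cD(X)$ is then at most $v_\cD+(v_\cD+\sz^2)/N_\cD$. For every value of $N_\cD$, including zero, it is therefore at most $v_\cD+4(\sz^2+M^2)/(N_\cD+1)$. Since $N_\cD$ is binomial,
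\[ p_\cD\,\E\frac1{N_\cD+1}=\frac{1-(1-p_\cD)^{n/2+1}}{n/2+1}\le\frac2n . \]
So the conditional risk is at most
\begin{equation}\label{eq:cells}
\sum_\cD p_\cD v_\cD+8(\sz^2+M^2)\frac{lj}n+4M^2\,\Prob(X\notin\Omega_0).
\end{equation}

\emph{Bias.} Extend $f$ to $\R$ by its endpoint values, which preserves $\Hf$ and $\Lf$. Consider the affine coordinate
\[ \htt_h(x)=t_h+\ip{x-\gamma(t_h)}{\hu_h}. \]
On a cell $\cD$ of slice $h$ it stays within $C_rw/j$ of a constant $z_\cD$, and
\[ p_\cD v_\cD\le\E\bigl[(f(t)-f(z_\cD))^2\one\{X\in\cD\}\bigr]. \]
If $X\notin\Omega_0$, bound the square by $4M^2$. If $X\in\cD\cap\Omega_0$, bound it by $2\Hf^2\bigl((C_rw/j)^{2s}+|\htt_h(X)-t|^{2s}\bigr)$. In the second case $|\hh(X)-h|\le1$, so Lemmas~\ref{lem:assign} and~\ref{lem:anchor}(a) give $|t-t_h|\le Lw$ for a constant $L\lesssim1$. Summing over the cells, which are disjoint for each fixed $h$, we get
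\begin{equation}\label{eq:bias}
\sum_\cD p_\cD v_\cD\lesssim\Hf^2\Bigl[\Bigl(\frac wj\Bigr)^{2s}+\sum_{h\in\cH}\E\bigl[|\htt_h(X)-t|^{2s}\one\{|t-t_h|\le Lw\}\bigr]\Bigr]+M^2\,\Prob(X\notin\Omega_0).
\end{equation}
To bound the expectations, write
\[ \htt_h(X)-t=\int_{t_h}^t\ip{\hu_h-\gamma'(r)}{\gamma'(r)}\,dr+\ip{\hu_h-\gamma'(t)}{W}. \]
For $|r-t_h|\le Lw$ we have $\norm{\hu_h-\gamma'(r)}\lesssim\beta_h$, by Proposition~\ref{prop:pca} and \eqref{eq:curv}. So on $\{|t-t_h|\le Lw\}$, assumption $(\gamma)$ gives
\[ \E\bigl[|\htt_h(X)-t|^2\bigm|t\bigr]\lesssim(w^2+\bsg^2)\beta_h^2\lesssim(\bsg\beta_h)^2 . \]
This event has probability at most $2LC_\rho w\lesssim1/l$. By Jensen's inequality, the $h$th expectation in \eqref{eq:bias} is $\lesssim(\bsg\beta_h)^{2s}/l$. Substituting into \eqref{eq:bias} and \eqref{eq:cells} proves the proposition.
\end{proof}

\subsection{Proofs of the theorems}\label{app:main}
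\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Lemma~\ref{lem:conc}, the event $\cS^c$ contributes at most $8M^2l/n$ to the risk. On $\cS$ apply Proposition~\ref{prop:reg} and take expectations. By Jensen's inequality and Lemma~\ref{lem:conc}, $\E\varepsilon_h^{2s}\lesssim(l/n)^s$. Hence
\[ \E(\bsg\beta_h)^{2s}\lesssim(\bsg\kappa w)^{2s}+(Bw/\sg)^{2s}(l/n)^s . \]
Since $M\le2\Lf$, this gives \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:better}]
Write $l=l^*$, $j=j^*$ and $\Lambda=C_fC_YR_0$, so that $w=2\Lambda/l$. Assumption $(\omega)$ forces $l\ge3$, so rounding changes $l$ by a factor of at most two. Recall that \eqref{eq:scales} and \eqref{eq:mass} were obtained without \eqref{eq:H}.

We first check \eqref{eq:H}. By \eqref{eq:mass} and the lower bound on $l$, we have $w\lesssim\len/l\le\sg/K$. By \eqref{eq:scales}, $(B/\sg)^4\le(B/\sg)^8\le C_X^8C_{\gamma,f}$. The first entry in the definition of $l^*$ therefore gives $l\log n/n\lesssim K^{-1}(\sg/B)^4$. So \eqref{eq:H} holds for large $K$, and we may apply \eqref{eq:general}.

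The second and fifth terms of \eqref{eq:general} are $\lesssim C_2$. Since $l\le2M^*n^{1/(2s+1)}$, we have $lj\asymp M^*n^{1/(2s+1)}$. The definition of $M^*$ gives
\[ \Hf^2(\Lambda/M^*)^{2s}=\sz^2M^*=(\Lambda\sz^2)^{\frac{2s}{2s+1}}\Hf^{\frac2{2s+1}} . \]
As $\Lambda\lesssim\len$, the first and fourth terms together are at most a constant times
\[ \Bigl(1+\frac{\Lf^2}{\sz^2}\Bigr)(\len\sz^2)^{\frac{2s}{2s+1}}\Hf^{\frac2{2s+1}}\,n^{-\frac{2s}{2s+1}} . \]
The third term equals $\Hf^2(2B\Lambda/\sg)^{2s}(l\,n)^{-s}$. For $s\ge\frac12$ we have $s\ge2s/(2s+1)$, so this is at most
\[ 4\,\Hf^2\Bigl(\frac{C_XR_0C_fC_YR_0\sqrt d}{\sg}\Bigr)^{2s}n^{-\frac{2s}{2s+1}} . \]
This proves \eqref{eq:main} in the stronger form of Remark~\ref{rem:better}.

It remains to count operations. Forming the slices and their moments costs $O(n\log n+d^2n)$. The eigendecompositions cost $O(d^3H)=O(d^2n)$, because $H\le l\le n/(d-1)^2$ by \eqref{eq:H} and \eqref{eq:scales}. Assigning the regression points to slices and cells costs $O(dnH)$. Tabulating the bin values, and the nearest occupied bin on each side of every bin, costs $O(jH)$. An evaluation then needs $H$ distances and one table lookup. For a fixed model, $H\le2l_{\max}=O(1)$ and $jH\lesssim M^*n^{1/(2s+1)}=O(n)$, so construction costs $O(d^2n\log n)$.
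\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Boissonnat et~al.(2019)]{BLW19}
J.-D. Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{Journal of Applied and Computational Topology}, 3:29--58, 2019.

\bibitem[Cook(2000)]{Cook00}
R.~D. Cook. SAVE: a method for dimension reduction and graphics in regression. \emph{Communications in Statistics -- Theory and Methods}, 29:2109--2121, 2000.

\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem[Federer(1959)]{Federer}
H.~Federer. Curvature measures. \emph{Transactions of the American Mathematical Society}, 93(3):418--491, 1959.

\bibitem[Ga\"iffas and Lecu\'e(2007)]{GL07}
S.~Ga\"iffas and G.~Lecu\'e. Optimal rates and adaptation in the single-index model using aggregation. \emph{Electronic Journal of Statistics}, 1:538--573, 2007.

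\bibitem[Gy\"orfi et~al.(2002)]{GKKW02}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Kereta et~al.(2021)]{KKN21}
\v{Z}.~Kereta, T.~Klock and V.~Naumova. Nonlinear generalization of the monotone single index model. \emph{Information and Inference}, 10(3):987--1029, 2021.

\bibitem[Lanteri et~al.(2022)]{LMV22}
A.~Lanteri, M.~Maggioni and S.~Vigogna. Conditional regression for single-index models. \emph{Bernoulli}, 28(4):3051--3078, 2022.

\bibitem[Li(1991)]{Li91}
K.-C. Li. Sliced inverse regression for dimension reduction. \emph{Journal of the American Statistical Association}, 86(414):316--327, 1991.

\bibitem[Pinelis and Sakhanenko(1986)]{PS86}
I.~F. Pinelis and A.~I. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory of Probability and Its Applications}, 30(1):143--148, 1986.

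\bibitem[Saidi and Kuchibhotla(2026)]{SK26}
T.~L. Saidi and A.~Kuchibhotla. Locally linear generalized single index regression. arXiv:2611.22011, 2026.

\bibitem[Stone(1982)]{Stone82}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10(4):1040--1053, 1982.

\bibitem[Wu and Maggioni(2026a)]{WM}
Y.~Wu and M.~Maggioni. Conditional regression for the Nonlinear Single-Variable Model. \emph{Journal of Machine Learning Research}, 27(155):1--75, 2026a. arXiv:2411.09686, first posted November 2024.

\bibitem[Wu and Maggioni(2026b)]{WM2}
Y.~Wu and M.~Maggioni. The Manifold-Index Model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026b.

\bibitem[Yurinsky(1995)]{Yur95}
V.~Yurinsky. \emph{Sums and Gaussian Vectors}. Lecture Notes in Mathematics 1617. Springer, 1995.

\end{thebibliography}
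\end{document}
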